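# Minimax Rate Exponents for Equivalence Scales in Shape-Invariant IV Engel Curves with a Gaussian First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how fast equivalence scales can be estimated in shape-invariant mean instrumental variables (IV) Engel curves. There are finitely many household types. The curves are nonconstant, Lipschitz and of bounded variation, and the first stage is linear with normal errors and type-specific parameters. We obtain four results. (1) With normal instruments, each type determines a disc in the complex right half-plane, centered at the variance of log expenditure and with radius the explained variance. The minimax rate for the scale between two types is $n^{-\tau/2+o(1)}$, where $\tau$ is the minimum, on the segment joining their centers, of the harmonic measure of the union of all the discs. (2) With bounded, continuously distributed instruments, any difference between the two first-stage error variances rules out every polynomial rate. If there are only two types, with error standard deviations $\sigma_1\ne\sigma_2$, the rate is $n^{-(\kappa+o(1))/\log\log n}$ with $\kappa=\log\{(\sigma_1+\sigma_2)/|\sigma_1-\sigma_2|\}$. (3) One penalized sieve minimum distance estimator attains all these exponents without knowing the first stage. (4) The lower bounds persist for analytic curves, and for quantile IV curves at nondegenerate error laws whose density is constant near the quantile.

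*JEL Classification:* C14; C26; D12

*Keywords:* Equivalence scale; Shape invariance; Nonparametric endogeneity; Penalized sieve minimum distance; Singular information; Harmonic measure

## 1 Introduction

A shape-invariant system of Engel curves with endogenous total expenditure takes the form

$$E[Y_1-h_0(Y_2-a_{0D})-b_{0D}\mid X,D]=0. \tag{1.1}$$

Here $Y_1$ is a vector of $L$ budget shares, $Y_2$ is log total expenditure, $X$ is a vector of instruments, and $D\in\{1,\dots,M\}$ is the household type. Type 1 is the reference, so $a_{01}=0$ and $b_{01}=0$. The curves $h_0$ are unknown. The parameter of economic interest is $a_{0d}$, the log equivalence scale of type $d$. We write $\theta_{0d}=(a_{0d},b_{0d})$ and $\alpha_0=(\theta_0,h_0)$.

Blundell et al. (2007) estimate (1.1) for households with and without children. Chen and Pouzo (2009) apply their penalized sieve minimum distance (PSMD) estimator to its quantile version. Both papers build on Ai and Chen (2003), and both obtain root-$n$ normality by assuming that an information matrix is nonsingular (Assumption 2.10(ii) in Chen and Pouzo (2009)). The assumption looks innocuous, since $a_{0d}$ is only a shift between two curves. Under endogeneity, however, each curve is seen through the conditional expectation operator of its own type, and these operators need not agree.

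For linear functionals and partially linear models, root-$n$ estimation is known to depend on range or source conditions; see Severini and Tripathi (2012) and Florens et al. (2012). Chen and Pouzo (2015) provide inference that allows slower rates, normalized by a sieve variance whose order depends on the model. Breunig and Johannes (2016) find minimax rates for linear functionals when the operator is linked to a given basis. To our knowledge, no existing result gives the best rate for an equivalence scale when the information is singular.

We determine the exponent of this rate when the first stage is Gaussian. **First**, for normal instruments, the exponent is a harmonic measure computed from two first-stage variances per type. It depends neither on the number of goods nor on smoothness of $h_0$ beyond our minimal conditions. **Second**, for bounded instruments with a continuous first-stage index, any difference between the error variances of two types, however small, makes the rate slower than every power of $n$. We give the exact constant in its exponent. **Third**, a PSMD estimator with fixed tuning rules attains the exponents in both cases. **Fourth**, the exponents are not determined pairwise. Adding a household type can strictly improve the rate for the scale between two others, although the new type brings its own unknown parameters.

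The proofs treat the variance of the first-stage error as a complex variable. The Gaussian smoothing of a curve is analytic in that variable, and each type reveals it on one disc. Estimating a scale then amounts to continuing an analytic function from one disc to another. For the upper bound, a Wronskian removes the unknown shifts of all types at once. For the lower bound, rational interpolation yields a small perturbation of $h_0$ that imitates a shift on some discs and nearly vanishes on the others. The two-constants theorem and the interpolation formula of Walsh (1935) are classical. Polyanskiy et al. (2017) reduce a different minimax problem to an extremal problem for analytic functions. For two types, the boundary at which the exponent drops is the one suggested by the uncertainty principle of Hardy (1933).

Section 2 introduces the estimator and the exponents. Section 3 gives convergence rates, and Section 4 gives matching lower bounds and the information. Section 5 works out the case of two types, and Section 6 concludes. Proofs are in the appendix.

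**Notation.** $\mathbb C_+$ is the open right half-plane, $|\cdot|$ is the Euclidean norm, and $\mathbb E_n$ is the sample mean. For $v\in\mathbb C_+$, let $\phi_v(y)=(2\pi v)^{-1/2}\exp\{-y^2/(2v)\}$. For a real function, $\|h\|_{\mathcal H}=\|h\|_\infty+\|h'\|_\infty+\|h'\|_{L^1(\mathbb R)}$; for a vector of functions we take the maximum over components. $\mathcal H$ is the space of Lipschitz $h:\mathbb R\to\mathbb R^L$ with finite norm.

## 2 The Penalized SMD Estimator and the Rate Exponents

### 2.1 Model and estimator

We call the law of $(Y_2,X,D)$ the design. It is fixed throughout and is unknown to the estimator.

**Assumption 2.1.** *(i) The sample is i.i.d., and every type has positive probability. (ii) $Y_2=\pi_D(X)+\sigma_DV$, where each $\pi_j$ is affine, $\sigma_j>0$, and $V\sim N(0,1)$ is independent of $(X,D)$.*

**Assumption 2.2.** *One of the following holds for all types $j$. (a) Given $D=j$, $X$ is normal and $s_j^2\equiv Var(\pi_j(X)\mid D=j)>0$. (b) $X$ is bounded and, given $D=j$, the law of $\pi_j(X)$ dominates a positive multiple of Lebesgue measure on some interval.*

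Chen and Pouzo (2009) use a jointly normal first stage, as in case (a), for their Monte Carlo study. Their theory assumes bounded instruments, as in case (b). The dependence between $V$ and the structural error is unrestricted.

Let $\Theta\subset\mathbb R^{(M-1)(L+1)}$ be compact with nonempty interior. Let $\mathcal H_R$ consist of the $h$ with $\|h\|_{\mathcal H}\le R$ each of whose components has oscillation at least $1/R$ on $[-R,R]$. Put $\rho(\alpha)=Y_1-h(Y_2-a_D)-b_D$, $U=\rho(\alpha_0)$ and $m(X,D,\alpha)=E[\rho(\alpha)\mid X,D]$.

**Definition 2.1.** *$\mathcal P_R$ is the set of laws that have the given design, satisfy (1.1) for some $\alpha_0\in\Theta\times\mathcal H_R$, and have $E[|U|^2\mid X,D]\le R$.*

Let $\widehat m(\cdot,\alpha)$ be the least squares fit of $\rho(\alpha)$ on the monomials in $X$ of degree at most $J_n=\lceil\log^2n\rceil$, interacted with the type dummies. Let $k_n$ be the number of these regressors. The sieve $\mathcal H_n$ consists of the continuous functions that are linear between the knots $n^{-1/2}\mathbb Z\cap[-\log n,\log n]$ and constant beyond them. The PSMD estimator $\widehat\alpha=(\widehat\theta,\widehat h)$ minimizes

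$$\mathbb E_n|\widehat m(X,D,\alpha)|^2+\lambda_n\|h\|_{\mathcal H}^2,\qquad \lambda_n=k_n/n, \tag{2.1}$$

over $\Theta\times\mathcal H_n$. The sieve is large and the penalty does the regularizing, a possibility studied in Chen and Pouzo (2012). No tuning choice involves $R$ or the first-stage parameters.

### 2.2 The rate exponents

Let $K\subset\mathbb C_+$ be a finite union of closed discs with real centers. Its harmonic measure $\omega_K$ is the continuous function on $\mathbb C_+$ that equals one on $K$, is harmonic elsewhere, and tends to zero at the imaginary axis and at infinity. Equivalently, $\omega_K(v)$ is the probability that planar Brownian motion started at $v$ reaches $K$ before the imaginary axis. We have $0<\omega_K<1$ off $K$.

In case (a), define

$$c_j=\sigma_j^2+s_j^2,\qquad \mathcal D_j=\{v\in\mathbb C:|v-c_j|<s_j^2\},\qquad G=\omega_{\overline{\mathcal D}_1\cup\dots\cup\overline{\mathcal D}_M},\qquad N_n=\tfrac12\log n .$$

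The center of $\mathcal D_j$ is $Var(Y_2\mid D=j)$, and its radius is the part of that variance explained by $X$.

In case (b), define

$$c_j=\sigma_j^2,\qquad G(v)=\sum_{c\in\{c_1,\dots,c_M\}}\log\left|\frac{v+c}{v-c}\right|,\qquad N_n=\frac{\log n}{2\log\log n},$$

where a repeated value of $c$ is counted once.

In both cases, with $[c_1,c_d]$ the real segment between the two centers, set

$$\tau_d=\min_{v\in[c_1,c_d]}G(v),\qquad r_n(\tau)=\exp(-\tau N_n). \tag{2.2}$$

In case (a), $r_n(\tau)=n^{-\tau/2}$ and $\tau_d\in(0,1]$. Moreover $\tau_d=1$ exactly when the closed discs cover the segment. In case (b), $r_n(\tau)=n^{-\tau/(2\log\log n)}$, and $\tau_d<\infty$ exactly when $\sigma_d\ne\sigma_1$.

## 3 Convergence Rates

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\widehat\theta$ be the PSMD estimator (2.1). Then, for every $R$, every type $d\ge2$ and every $0<\tau<\tau_d$,*

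$$\sup_{P\in\mathcal P_R}P\big(|\widehat\theta_d-\theta_{0d}|>r_n(\tau)\big)\to0 .$$

Each scale thus has its own exponent, and a single estimator attains them all. In case (a) the rate is always polynomial, although the problem of recovering $h_0$ is severely ill-posed.

**Remark 3.1.** Suppose a further type is added. In case (b), a new error variance adds a strictly positive term to $G$, so every finite $\tau_d$ strictly increases. In case (a), a closed disc not contained in the previous union strictly increases every $\tau_d<1$, by the strong maximum principle. The new type need not lie between the two being compared. Theorem 4.1 shows that these gains are real improvements in the minimax rate.

## 4 Lower Bounds and Semiparametric Information

### 4.1 Indistinguishable alternatives

We also consider the quantile model of Chen and Pouzo (2009). For a given $\gamma\in(0,1)$, it imposes $E[\rho(\alpha_0)\mid X,D]=0$ with residuals

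$$\rho_l(\alpha)=1\{Y_{1l}\le h_l(Y_2-a_D)+b_{Dl}\}-\gamma,\qquad l=1,\dots,L. \tag{4.1}$$

In both models $U=Y_1-h_0(Y_2-a_{0D})-b_{0D}$.

**Assumption 4.1.** *The law $P_0$ has the given design and parameter $\alpha_0\in int(\Theta)\times\mathcal H_R$. The smallest eigenvalue of $Var(\rho(\alpha_0)\mid Y_2,X,D)$ is bounded away from zero. In addition, one of the following holds. (i) $P_0\in\mathcal P_R$ and $Y_1$ is bounded. (ii) $P_0$ satisfies the quantile model and, given $(Y_2,X,D)$, each $U_l$ has a density equal to a fixed positive constant on a fixed neighborhood of zero.*

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold. Fix $d\ge2$, a coordinate of $\theta_d$, and a finite $\tau>\tau_d$. For all large $n$ there are laws $P_n$ with the same design, satisfying the same (mean or quantile) model with parameters $\alpha_n=(\theta_n,h_n)$, such that:*

*(1) the chosen coordinates of $\theta_{nd}$ and $\theta_{0d}$ differ by at least $2r_n(\tau)$, and $\theta_n\to\theta_0$;*

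*(2) $\|h_n-h_0\|_{\mathcal H}\to0$, and $h_n-h_0$ extends to an entire function that tends to zero uniformly on every horizontal strip;*

*(3) the total variation distance between $P_n^{\otimes n}$ and $P_0^{\otimes n}$ tends to zero.*

*Under Assumption 4.1(i), $P_n\in\mathcal P_{2R}$.*

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $R$ be sufficiently large. For every $d\ge2$ and every finite $\tau>\tau_d$,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde a}\ \sup_{P\in\mathcal P_R}P\big(|\widetilde a-a_{0d}|\ge r_n(\tau)\big)\ge\tfrac12 ,$$

*where the infimum is over all estimators, including those that know the design.*

Together, Theorem 3.1 and Corollary 4.1 show that the minimax rate is $r_n(\tau_d+o(1))$ whenever $\tau_d<\infty$. By part (2) of Theorem 4.1, bounding further derivatives of the curves, or even an analytic norm on a strip, does not improve the exponent, provided $h_0$ satisfies the bound strictly.

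The theorem also limits inference. Suppose a confidence interval has asymptotic coverage at least $1-\epsilon$ under both $P_0$ and $P_n$. Then it contains both parameter values, and so has length at least $2r_n(\tau)$, with $P_0$-probability at least $1-2\epsilon-o(1)$. This applies in particular to intervals obtained from a weighted bootstrap or by inverting a profiled criterion.

### 4.2 The information matrix

Let $\Sigma(X,D)$ be a weighting matrix with eigenvalues bounded and bounded away from zero. Consider a direction $\lambda=(t_j,\beta_j)_{j\ge2}$ for $\theta$, and put $t_1=0$, $\beta_1=0$. For model (1.1), the matrix in Assumption 2.10(ii) of Chen and Pouzo (2009) is given by

$$\lambda'V_0\lambda=\inf_{w\in\mathcal H}E\Big|\Sigma^{-1/2}E\big[(w-t_Dh_0')(Y_2-a_{0D})+\beta_D\mid X,D\big]\Big|^2 .$$

It is the semiparametric information when $\Sigma=Var(U\mid X,D)$.

**Proposition 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $h_0\in\mathcal H_R$. (1) If $\tau_d<1$ in case (a), or $\tau_d<\infty$ in case (b), then $V_0\lambda=0$ for some $\lambda$ with $t_d=1$. (2) In case (a), if the union of the open discs $\mathcal D_j$ is connected, then $V_0$ is positive definite.*

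There is therefore no conflict with the existing root-$n$ theorems. The slow rates occur where their nonsingularity hypothesis fails.

## 5 A Two-Type Example

Let $M=2$ and $\sigma_1<\sigma_2$.

In case (b), $G$ is convex in $\log v$ on $(c_1,c_2)$ and symmetric about $\log(\sigma_1\sigma_2)$. Hence $\tau_2=G(\sigma_1\sigma_2)$, and the minimax rate is

$$n^{-(\kappa+o(1))/\log\log n},\qquad \kappa=\log\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}.$$

In case (a), $\tau_2<1$ exactly when $\sigma_2^2>\sigma_1^2+2s_1^2$. The exponent can be bracketed by elementary functions. Suppose the two types have the same first-stage coefficient of determination $\varrho=s_j^2/c_j$, and put

$$k=\frac{\sigma_2^2}{\sigma_1^2},\qquad q=\frac{k-1}{k+1},\qquad r=\frac{\varrho}{1+\sqrt{1-\varrho^2}} .$$

**Proposition 5.1.** *If $k\le(1+\varrho)/(1-\varrho)$, then $\tau_2=1$. Otherwise $\tau_2<1$ and*

$$\frac{\log\frac{\sqrt k+1}{\sqrt k-1}}{\log\frac{1-qr}{r(q-r)}}\ \le\ \frac{\tau_2}{2}\ \le\ \frac{\log\frac{\sqrt k+1}{\sqrt k-1}}{\log\frac{1+qr}{r(q+r)}} .$$

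Table 1 evaluates these bounds, rounded outward, for an instrument that explains five percent of the variance of log expenditure.

| $\sigma_2^2/\sigma_1^2$ | $\le1.105$ | $1.5$ | $2$ | $4$ |
|---|---|---|---|---|
| $\tau_2/2$ | $0.5$ | $[0.42,0.45]$ | $[0.36,0.38]$ | $[0.25,0.27]$ |

Table 1: The minimax rate is $n^{-\tau_2/2+o(1)}$; $\varrho=0.05$.

For fixed $k>1$ and $\varrho\to0$, the bounds give $\tau_2/2\sim\kappa/\log(1/\varrho)$. A weak instrument therefore lowers the exponent of the rate, and not only its constant.

## 6 Conclusion

With a Gaussian first stage, the rate at which an equivalence scale can be learned is governed by how the first-stage variances differ across household types. We have found the minimax exponent in the mean IV model and shown that a PSMD estimator attains it.

Our results concern exponents. They do not identify the remaining lower-order factor or a limiting distribution. In case (b) with $\sigma_d=\sigma_1$ we give only the upper bound of Theorem 3.1. For the quantile model we prove only the lower bound.

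## A Mathematical Appendix

Constants $C$ may depend on the design, on $\Theta$ and $R$, and on other quantities held fixed. They do not depend on $n$, $N$, $\delta$, or the functions being bounded. For the potential theory used below, see Ransford (1995).

For bounded $f$, define

$$f^\sharp(v,x)=\int\phi_v(x-y)f(y)\,dy .$$

This function is analytic on $\mathbb C_+\times\mathbb C$ and satisfies $\partial_vf^\sharp=\frac12\partial_x^2f^\sharp$. On compact sets, each of its derivatives is bounded by $C\|f\|_\infty$. For real $v,x$ and $Z\sim N(\mu,s^2)$, Gaussian integration by parts and Parseval's identity for Hermite polynomials give

$$|\partial_x^mf^\sharp(v,x)|\le\|f\|_\infty\sqrt{m!}\;v^{-m/2},\qquad E|f^\sharp(\sigma^2,Z)|^2=\sum_{m\ge0}\frac{s^{2m}}{m!}|\partial_x^mf^\sharp(\sigma^2+s^2,\mu)|^2. \tag{A.1}$$

The $m$th summand is the squared norm of the Hermite component of degree $m$. Write

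$$\|f\|_j^2=E\big[|f^\sharp(\sigma_j^2,\pi_j(X))|^2\mid D=j\big].$$

Given $\alpha$ and $\alpha_0$, put $\Delta_j(y)=h(y-a_j)+b_j-h_0(y-a_{0j})-b_{0j}$. In model (1.1), $m(X,j,\alpha)=-\Delta_j^\sharp(\sigma_j^2,\pi_j(X))$. With $t_j=a_j-a_{0j}$ and $\beta_j=b_j-b_{0j}$,

$$\Delta_j(y+a_j)=(h-h_0)(y)+f_j(y),\qquad f_j(y)\equiv h_0(y)-h_0(y+t_j)+\beta_j,\qquad f_1=0. \tag{A.2}$$

We use two facts about harmonic measure. First, let $F$ be analytic on $\mathbb C_+$, with $|F|\le\delta\le1$ on $K$ and $|F|\le1$ on the compact set $\{\omega_K\ge\eta\}$, where $0<\eta<1$. Then

$$|F|\le\delta^{\,\omega_K-\eta}\quad\text{on }\{\omega_K\ge\eta\}. \tag{A.3}$$

This is the maximum principle for $\log|F|+(\omega_K-\eta)\log(1/\delta)$ on $\{\omega_K>\eta\}\setminus K$.

Second, the harmonic measure of a single disc with center $c$ and radius $\varrho c$ is, outside the disc,

$$\frac{\log|(v-p)/(v+p)|}{\log r},\qquad p=c\sqrt{1-\varrho^2},\quad r=\frac{\varrho}{1+\sqrt{1-\varrho^2}}. \tag{A.4}$$

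Let $K\subset K'$ be unions of discs with the same centers, whose radii tend to common limits. By (A.4), $\omega_K\ge1-o(1)$ on $K'$. The maximum principle then gives $(1-o(1))\omega_{K'}\le\omega_K\le\omega_{K'}$. Thus $\omega_K$ depends continuously, in the uniform norm, on the radii.

**Lemma A.1.** *Uniformly over $\mathcal P_R$, $\|\widehat h\|_{\mathcal H}=O_P(1)$ and $\|m(\cdot,\widehat\alpha)\|_{L^2}=O_P(n^{-1/2}\log^Cn)$.*

**Proof.** The interpolant $\Pi_nh_0\in\mathcal H_n$ has norm at most $R$. Since $Y_2$ has sub-Gaussian tails, $E|(\Pi_nh_0-h_0)(Y_2-a_{0D})|^2=O(1/n)$. The least squares fit of $U$ has expected mean square at most $Rk_n/n$. Hence (2.1) is $O_P(\lambda_n)$ at $(\theta_0,\Pi_nh_0)$. It follows that

$$\|\widehat h\|_{\mathcal H}=O_P(1),\qquad \mathbb E_n|\widehat m(\cdot,\widehat\alpha)|^2=O_P(k_n/n).$$

Let $\{g_i\}$ be an $L^2$-orthonormal basis of the span of the regressors, with each $g_i$ supported on one type. The normal equations give $\mathbb E_n[g_i\rho(\widehat\alpha)]=\mathbb E_n[g_i\widehat m(\cdot,\widehat\alpha)]$. Therefore

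$$\sum_i|\mathbb E_n[g_i\rho(\widehat\alpha)]|^2\le\Big(\sum_i\mathbb E_ng_i^2\Big)\mathbb E_n|\widehat m(\cdot,\widehat\alpha)|^2=O_P(k_n^2/n).$$

On type $j$ we have $\rho(\alpha)=U-\Delta_j(Y_2)$, and $E|(\mathbb E_n-E)g_iU|^2\le R/n$. For the other term, write $\Delta(Y_2)=\Delta(0)+\int_0^{Y_2}\Delta'$. Minkowski's inequality gives

$$\Big\|\sup_{\|\Delta\|_{\mathcal H}\le1}|(\mathbb E_n-E)g_i\Delta(Y_2)|\Big\|_{L^2}\le\frac C{\sqrt n}\Big(1+\int\|g_i1\{|Y_2|\ge|t|\}\|_{L^2}\,dt\Big)\le\frac C{\sqrt n}\|(1+Y_2^2)g_i\|_{L^2}.$$

The last norm is $O(1)$ in case (b). It is $O(J_n)$ in case (a), because the Hermite recurrence shows that multiplication by a standard normal coordinate has norm at most $2\sqrt{J+1}$ on polynomials of degree $J$. Thus the $L^2$ projection of $m(\cdot,\widehat\alpha)$ on the regressors has squared norm $O_P(k_n(k_n+J_n^2)/n)$.

It remains to bound the projection error. In case (a), (A.1) bounds its square by $O_P(\max_j(s_j^2/c_j)^{J_n})$. In case (b), Taylor's formula and (A.1) bound it by $O_P(C^{J_n}/\sqrt{J_n!})$. Both are $o_P(1/n)$. *Q.E.D.*

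**Lemma A.2.** *Fix a type $j$ and a compact interval $I$, and let $f$ be bounded with $\|f\|_j\le\delta$.*

*(1) In case (a), $|f^\sharp|\le C\delta$ on $K\times I$ for every compact $K\subset\mathcal D_j$. The constant does not depend on $\|f\|_\infty$.*

*(2) In case (b), let $\|f\|_\infty\le C$, $\eta\in(0,1)$ and $0<\epsilon\le c_j/4$. Put $k(\delta)=\log(1/\delta)/\log\log(1/\delta)$. For small $\delta$,*

$$|f^\sharp(v,x)|\le C(2\epsilon/c_j)^{(1-\eta)k(\delta)}\qquad\text{whenever }|v-c_j|\le\epsilon,\ x\in I .$$

**Proof.** Let $F=f^\sharp(\sigma_j^2,\cdot)$.

For (1), write $v=\sigma_j^2+u$. Then $v\in\mathcal D_j$ if and only if $\mathrm{Re}(1/u)>1/(2s_j^2)$. Also $f^\sharp(v,x)=\int\phi_u(x-z)F(z)\,dz$. With $\mu_j=E[\pi_j(X)\mid D=j]$, the Cauchy–Schwarz inequality bounds the square of its modulus by

$$\delta^2\int\frac{|\phi_u(x-z)|^2}{\phi_{s_j^2}(z-\mu_j)}\,dz .$$

This integral is bounded on $K\times I$.

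For (2), let $T$ be the Taylor polynomial of $F$ at zero of degree $m=\lceil2k(\delta)\rceil$. By (A.1), on any fixed complex disc $|F-T|\le C^m/\sqrt{m!}=\delta^{1-o(1)}$. Hence $T$ has $L^2$ norm at most $\delta^{1-o(1)}$ on the interval in Assumption 2.2(b). Expanding $T$ in Legendre polynomials shows that its supremum on a fixed complex disc is at most $C^m=\delta^{-o(1)}$ times that norm. So $|F|\le\delta^{1-o(1)}$ on any fixed disc.

The $i$th Taylor coefficient of $f^\sharp(\cdot,x)$ at $c_j$ is $F^{(2i)}(x)/(2^ii!)$. Cauchy's estimate in $x$ bounds it by $2^ii!\,\delta^{1-o(1)}$. Hence the terms with $i\le(1-\eta)k(\delta)$ contribute at most $\delta^{\eta-o(1)}$, which is smaller than the asserted bound. For the other terms, Cauchy's estimate on $|v-c_j|=c_j/2$ bounds the coefficient by $C(2/c_j)^i$. Summing them gives the result. *Q.E.D.*

**Lemma A.3.** *Let $K_j\subset\mathbb C_+$ be closed discs of positive radii centered at the $c_j$, let $K=\bigcup_jK_j$, and let $0<\ell<\min_{[c_1,c_d]}\omega_K$. Put $I=\{x:|x|\le1+\max_{\Theta}\max_j|a_j|\}$. Let $\alpha_0\in\Theta\times\mathcal H_R$, $\theta\in\Theta$ and $\|h\|_\infty\le R'$. If $|\Delta_j^\sharp|\le\delta\le1$ on $K_j\times I$ for all $j$, then $|\theta_d-\theta_{0d}|\le C\delta^\ell$.*

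**Proof.** We argue one good at a time, so let $L=1$. The set $\mathcal H_R$ is compact under locally uniform convergence. On this set, such convergence implies convergence of $h_0^\sharp$ and all its derivatives on compact sets. Put $w=h-h_0$. By (A.2),

$$|w^\sharp(v,x)+f_j^\sharp(v,x)|\le\delta\qquad(v\in K_j,\ |x|\le1). \tag{A.5}$$

STEP 1: A rough bound. We claim that

$$|t_j|+|\beta_j|\le C\sup_{|x|\le1}|f_j^\sharp(c_j,x)|. \tag{A.6}$$

Otherwise compactness gives a function $h_*\in\mathcal H_R$ and a pair $(t,\beta)\ne0$ such that $H=h_*^\sharp(c_j,\cdot)$ satisfies on $[-1,1]$ either $H(x+t)-H(x)=\beta$ or $tH'(x)=\beta$. The second alternative arises when $(t_j,\beta_j)\to0$, after normalizing. By analyticity the identity holds on $\mathbb R$. Since $H$ is bounded, $\beta=0$, and so $H$ is periodic. But $H$ has bounded variation and different from a constant, because Gaussian convolution is injective. This contradiction proves (A.6).

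By (A.5) with $j=1$ and (A.3) for $K_1$, there is $\gamma_0\in(0,1)$ such that $|w^\sharp(c_j,x)|\le C\delta^{\gamma_0}$ for all $j$ and $|x|\le1$. Then (A.5) and (A.6) give $|t_j|+|\beta_j|\le C\delta^{\gamma_0}$ for all $j$. Fix an integer $m\ge1/\gamma_0$.

STEP 2: Linear independence. Fix $h_*\in\mathcal H_R$. We show that, for all real $x$ with at most one exception, the functions of $v$ given by $1$ and $\partial_x^kh_*^\sharp(v,x)$, $1\le k\le m$, are linearly independent.

Let $\psi$ be the Fourier transform of $h_*'\in L^1$. It is continuous and not identically zero. Letting $v\to\infty$ in a linear relation shows that the coefficient of $1$ vanishes. The relation then reads

$$\int p(\xi)\psi(\xi)e^{i\xi x}e^{-v\xi^2/2}\,d\xi=0\qquad\text{for all }v>0,$$

with $p$ a nonzero polynomial. By uniqueness of the Laplace transform, $p(\xi)\psi(\xi)e^{i\xi x}$ is odd in $\xi$. Fix an interval on which $\psi(\xi)$, and hence its conjugate $\psi(-\xi)$, has no zero. On it, $e^{2i\xi x}\psi(\xi)/\psi(-\xi)$ is a rational function. If this held for two points $x\ne x'$, then $e^{2i\xi(x-x')}$ would be rational, which is false.

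Fix a nonexceptional $x\in[-1,1]$. By compactness of $\mathcal H_R$, it suffices to prove the lemma for $h_0$ in a neighborhood of $h_*$.

STEP 3: Removing the shifts. Put $F=w^\sharp(\cdot,x)$, $u_0=1$ and $u_k=\partial_x^kh_0^\sharp(\cdot,x)$. Define

$$q_j=\beta_ju_0-\sum_{k=1}^m\frac{t_j^k}{k!}u_k,\qquad q_1=0 .$$

By Step 1 and Taylor's formula, $f_j^\sharp(\cdot,x)-q_j=O(\delta)$ on $K_j$. Hence $|F+q_j|\le C\delta$ on $K_j$.

Let $W$ be the Wronskian of $(u_0,\dots,u_m)$, and let $\mathcal LF$ be that of $(u_0,\dots,u_m,F)$. Then $\mathcal Lq_j=0$ for every $j$. Choose slightly smaller concentric discs $K_j'$, with union $K'$, and $\eta>0$ such that $\omega_{K'}-\eta>\ell$ on $[c_1,c_d]$. Cauchy's estimates give $|\mathcal LF|\le C\delta$ on all of $K'$. Also $|\mathcal LF|\le C$ on $\{\omega_{K'}\ge\eta\}$. By (A.3),

$$|\mathcal LF|\le C\delta^\ell\quad\text{on the open set }\{\omega_{K'}-\eta>\ell\}.$$

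When $h_0=h_*$, the analytic function $W$ is not identically zero, by Step 2. Choose a path in the above open set, from some $z_1\in K_1'$ to some $z_d\in K_d'$, that avoids its isolated zeros. For $h_0$ near $h_*$, $|W|$ is bounded away from zero on this path.

On the path, define $\zeta(v)\in\mathbb C^{m+1}$ by $F^{(i)}=\sum_k\zeta_ku_k^{(i)}$ for $0\le i\le m$. Differentiating these equations gives

$$\sum_k\zeta_k'u_k^{(i)}=0\quad(i<m),\qquad\sum_k\zeta_k'u_k^{(m)}=\mathcal LF/W .$$

Thus $|\zeta'|\le C\delta^\ell$, and $|\zeta(z_d)-\zeta(z_1)|\le C\delta^\ell$. Since $F+q_j$ and its first $m$ derivatives are $O(\delta)$ at $z_j$, we have

$$\zeta(z_1)=O(\delta),\qquad(\zeta_0,\zeta_1)(z_d)=(-\beta_d,t_d)+O(\delta).$$

The conclusion follows. *Q.E.D.*

**Proof of Theorem 3.1.** By Lemma A.1, outside an event of uniformly arbitrarily small probability, $\|\widehat h\|_\infty\le R'$ and $\max_j\|\Delta_j\|_j\le\delta_n\equiv n^{-1/2}\log^Cn$ at $\alpha=\widehat\alpha$. Fix $\tau'$ with $\tau<\tau'<\tau_d$.

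In case (a), take closed discs $K_j\subset\mathcal D_j$, centered at $c_j$, so large that $\min_{[c_1,c_d]}\omega_K>\tau'$. Lemmas A.2(1) and A.3 give $|\widehat\theta_d-\theta_{0d}|\le C\delta_n^{\tau'}=o(r_n(\tau))$.

In case (b), take $K_j=\{|v-c_j|\le\epsilon\}$. For small $\epsilon$ we have $G\le\log(1/\epsilon)+C_1$ on $\partial K$, with $C_1$ independent of $\epsilon$. By the maximum principle, $\omega_K\ge G/(\log(1/\epsilon)+C_1)$ off $K$. So Lemma A.3 applies with $\ell=\tau'/(\log(1/\epsilon)+C_1)$ once $\epsilon$ is small. Since $k(\delta_n)\sim N_n$, Lemma A.2(2) yields

$$|\widehat\theta_d-\theta_{0d}|\le C\exp\Big\{-(1-\eta+o(1))\,\tau'N_n\,\frac{\log(1/\epsilon)-C_2}{\log(1/\epsilon)+C_1}\Big\},$$

with $C_2$ independent of $\epsilon$. This is $o(r_n(\tau))$ for small $\epsilon$ and $\eta$. *Q.E.D.*

**Lemma A.4.** *Let $\tau_d<\tau<1$ in case (a), or $\tau_d<\tau<\infty$ in case (b). There are $\chi_j\in\{0,1\}$, with $\chi_1=0$ and $\chi_d=1$, that have the following property. For every real $f$ with $\|f\|_\infty\le1$ and every large integer $N$, there is an entire function $w$, real on $\mathbb R$, such that for each $A>0$*

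$$\|w\|_{\mathcal H}+\sup_{|\mathrm{Im}\,y|\le A}|w(y)|\le C_A\,e^{\tau N}, \tag{A.7}$$

$$\max_j\sup_{|a|\le A}\|(w-\chi_jf)(\cdot-a)\|_j\le\begin{cases}C_A\,e^{-(1-\tau)N}&\text{in case (a)},\\ C_A^N/N!&\text{in case (b)}.\end{cases} \tag{A.8}$$

**Proof.** Choose $\ell>\tau_d$ and $\eta>0$ with $\ell+4\eta<\tau$. In case (a), let $K_j$ be a closed disc centered at $c_j$ and slightly larger than $\overline{\mathcal D}_j$, and let $K=\bigcup_jK_j$. In this proof $G$ then denotes $\omega_K$. We take the enlargement so small that $G(v_*)<\ell$ at some $v_*\in[c_1,c_d]$. In case (b), let $K_j=\{c_j\}$; such a $v_*$ exists by (2.2). In both cases $G$ is superharmonic and invariant under conjugation, and $\{G\ge t\}$ is compact for each $t>0$.

STEP 1: Separating the types. Let $O$ be the component of $\{G>\ell\}$ that contains $c_d$. We claim that $c_1\notin O$. Otherwise take a path in $O$ from $c_1$ to $c_d$, and return along its conjugate. This closed curve lies in $\{G>\ell\}$ and has odd winding number about $v_*$. Hence $v_*$ lies in a bounded component of the complement of the curve, and the closure of that component is in $\mathbb C_+$. The minimum principle gives $G(v_*)\ge\ell$, a contradiction.

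Put $\chi=1_O$ and $\chi_j=\chi(c_j)$. Then $\chi=\chi_j$ on a neighborhood of $K_j$.

STEP 2: Blaschke products. There are finite products $B_N(v)=\prod_i(v-z_i)/(v+\bar z_i)$, with all $z_i\in K$, such that

$$-N^{-1}\log|B_N|\to G\quad\text{locally uniformly on }\mathbb C_+\setminus K. \tag{A.9}$$

In case (b), give each distinct $c_j$ multiplicity $N$. In case (a), the Riesz decomposition gives $G(v)=\int\log|(v+\bar z)/(v-z)|\,d\nu(z)$ for a finite positive measure $\nu$ on $K$. Choose the $z_i$ so that the measures with mass $1/N$ at each $z_i$ converge weakly to $\nu$.

In case (a), apply (A.9) on $\{G=1-\eta\}$ and then the maximum modulus principle. For large $N$ this gives

$$|B_N|\le e^{-(1-2\eta)N}\quad\text{on }K. \tag{A.10}$$

STEP 3: Rational interpolation. The set $O_+=O\cap\{G\ge\ell+\eta\}$ is compact. Take a cycle $\Gamma$ in $O\setminus O_+$ with winding number one on $O_+$ and zero off $O$ (Rudin (1987), Theorem 13.5). By (A.9), $|B_N|\ge e^{-(\ell+2\eta)N}$ on $\Gamma$ for large $N$. For $i=0,1$, put $F_i=\partial_x^if^\sharp(\cdot,0)$ and define Walsh's interpolant

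$$Q_i(v)=\frac1{2\pi\sqrt{-1}}\oint_\Gamma\Big(1-\frac{B_N(v)}{B_N(z)}\Big)\frac{F_i(z)}{z-v}\,dz .$$

This is a rational function that vanishes at infinity and has poles only among those of $B_N$. On $\{G>\ell+\eta\}$, Cauchy's formula gives

$$Q_i(v)-\chi(v)F_i(v)=-\frac{B_N(v)}{2\pi\sqrt{-1}}\oint_\Gamma\frac{F_i(z)}{B_N(z)(z-v)}\,dz .$$

Hence, on a fixed neighborhood of $K$,

$$|Q_i-\chi F_i|\le C|B_N|\,e^{(\ell+2\eta)N}. \tag{A.11}$$

Next take a cycle in $\mathbb C_+\setminus\{G\ge\eta\}$ with winding number one on $\{G\ge\eta\}$ and zero off $\mathbb C_+$. Let $\Gamma'$ be its image under $v\mapsto-\bar v$, oriented to wind once about the poles of $B_N$. Since $|B_N(-\bar v)|=1/|B_N(v)|$, (A.9) gives $|B_N|\le e^{2\eta N}$ on $\Gamma'$. Therefore $|Q_i|\le Ce^{(\ell+4\eta)N}$ on $\Gamma'$. Moreover, by partial fractions,

$$Q_i(v)=\frac1{2\pi\sqrt{-1}}\oint_{\Gamma'}\frac{Q_i(z)}{v-z}\,dz\qquad(v\in\mathbb C_+). \tag{A.12}$$

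STEP 4: From rational functions to curves. For $\mathrm{Re}\,z<0$, let

$$E_{0,z}(y)=\int_0^\infty\xi e^{z\xi^2/2}\cos(\xi y)\,d\xi,\qquad E_{1,z}(y)=\int_0^\infty e^{z\xi^2/2}\sin(\xi y)\,d\xi .$$

Uniformly over $z\in\Gamma'$, these entire functions are bounded on each horizontal strip. On $\mathbb R$ their derivatives are $O((1+y^2)^{-1})$, by two integrations by parts. The operation $\sharp$ multiplies each integrand by $e^{-v\xi^2/2}$. So for $i,k\in\{0,1\}$,

$$\partial_x^kE_{i,z}^\sharp(v,0)=\frac{1\{i=k\}}{v-z}.$$

Define

$$w=\sum_{i=0}^1\frac1{2\pi\sqrt{-1}}\oint_{\Gamma'}Q_i(z)E_{i,z}\,dz .$$

Then (A.7) holds, and $\partial_x^iw^\sharp(v,0)=Q_i(v)$ by (A.12).

STEP 5: The weak norm. Fix $j$, and put $g=w-\chi_jf$ and $S_i=Q_i-\chi_jF_i$. The heat equation gives

$$\partial_x^{2k+i}g^\sharp(v,0)=2^kS_i^{(k)}(v). \tag{A.13}$$

In case (a), choose $s>s_j$ and $s'>s^2$ so close to $s_j$ and $s_j^2$ that $K_j$ contains the disc with center $\sigma_j^2+s^2$ and radius $s'$. For $|a|\le A$, the density of $\pi_j(X)-a$ given $D=j$ is at most $C_A\phi_{s^2}$. Use (A.1), (A.13), Cauchy's estimates and the inequality $4^k(k!)^2/(2k)!\le2k+1$. They give

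$$\|g(\cdot-a)\|_j^2\le C_A\sum_{k\ge0}(2k+1)(s^2/s')^{2k}\,\max_i\sup_{K_j}|S_i|^2 .$$

The series converges. By (A.10) and (A.11), $\sup_{K_j}|S_i|\le Ce^{-(1-\ell-4\eta)N}$, which proves (A.8).

In case (b), (A.11) shows that $S_i$ vanishes to order $N$ at $c_j$ and is bounded by $C^N$ on a fixed disc around $c_j$. By (A.13), the Taylor coefficient of degree $2k+i$ of $g^\sharp(c_j,\cdot)$ at zero vanishes for $k<N$. For $k\ge N$ it is at most $2^kk!\,C^{N+k}/(2k)!\le C^{N+k}/k!$. Since $\pi_j(X)-a$ is bounded, summing the series proves (A.8).

Finally, replace $w(y)$ by $\{w(y)+\overline{w(\bar y)}\}/2$. This makes $w$ real on $\mathbb R$ and preserves both bounds. *Q.E.D.*

**Proof of Theorem 4.1.** Suppose first that $\tau_d<1$ in case (a), or that case (b) holds. Choose $\tau_d<\tau'<\tau''<\tau$, with $\tau'<1$ in case (a), and apply Lemma A.4 with $\tau'$. In case (a), take $N=\lceil N_n\rceil$. In case (b), take $N=\lceil(1+\eta)N_n\rceil$, with $\eta>0$ and $(1+\eta)\tau''<\tau$. Put $\varepsilon_n=e^{-\tau''N}$, so that $\varepsilon_n/r_n(\tau)\to\infty$.

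Obtain $\theta_n$ from $\theta_0$ by adding $\chi_j\varepsilon_n$ to the chosen coordinate of $\theta_{0j}$, for every $j$. In (A.2) we then have $f_j=-\chi_j\varepsilon_nf$. If the coordinate is the scale, $f=\{h_0(\cdot+\varepsilon_n)-h_0\}/\varepsilon_n$. Otherwise $f$ is minus a unit vector. In either case $f$ is bounded uniformly in $n$.

Let $w$ be given by Lemma A.4, applied to each component of $f$ after rescaling, and set $h_n=h_0+\varepsilon_nw$. Then (1) holds, and (2) follows from (A.7). By (A.2),

$$\Delta_j=\varepsilon_n(w-\chi_jf)(\cdot-a_{nj}).$$

Hence $\|\Delta_j\|_\infty\to0$. By (A.8), $\|\Delta_j\|_j$ is at most $Ce^{-(1+\tau''-\tau')N}$ in case (a), and at most $n^{-(1+\eta)/2+o(1)}$ in case (b). Both bounds are $o(n^{-1/2})$.

If $\tau_d=1$ in case (a), the same conclusions hold with $\chi_j=1\{j=d\}$, $w=0$ and $\varepsilon_n=2r_n(\tau)=o(n^{-1/2})$.

Let $m_n=E_{P_0}[\rho(\alpha_n)\mid X,D]$. In the mean model, $m_n=-E[\Delta_D(Y_2)\mid X,D]$. Under Assumption 4.1(ii), for large $n$, each component of $m_n$ is a fixed multiple of the same component of $E[\Delta_D(Y_2)\mid X,D]$. In both models, therefore, $\|m_n\|_\infty\to0$ and $E|m_n|^2=o(1/n)$.

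Under $P_0$, put

$$\xi_n=\rho(\alpha_n)-E[\rho(\alpha_n)\mid Y_2,X,D],\qquad\Sigma_n=Var(\xi_n\mid Y_2,X,D).$$

The vector $\xi_n$ is uniformly bounded, and so is $\Sigma_n^{-1}$ for large $n$. Indeed, in the mean model $\Sigma_n$ does not depend on $n$. In the quantile model, $\rho(\alpha_n)$ and $\rho(\alpha_0)$ differ with conditional probability $O(\max_j\|\Delta_j\|_\infty)$. Define

$$\frac{dP_n}{dP_0}=1-m_n'\Sigma_n^{-1}\xi_n .$$

This ratio tends to one uniformly and has conditional mean one given $(Y_2,X,D)$. So $P_n$ is a probability law with the same design. Also $E_{P_n}[\rho(\alpha_n)\mid X,D]=m_n-m_n=0$.

The chi-square divergence of $P_n$ from $P_0$ is at most $CE|m_n|^2=o(1/n)$. That of the $n$-fold products therefore tends to zero, which gives (3). Under Assumption 4.1(i), membership in $\mathcal P_{2R}$ follows from (1), (2) and the uniform convergence of the density ratio. *Q.E.D.*

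**Proof of Corollary 4.1.** Take an interior $\theta_0$, any $h_0\in\mathcal H$ with nonconstant components, and $U$ uniform on $[-1,1]^L$ and independent of the design. For large $R$, this law satisfies Assumption 4.1(i) with $R/2$ in place of $R$. No estimate is at distance less than $r_n(\tau)$ from both $a_{0d}$ and $a_{nd}$. By Theorem 4.1(3), the error probabilities under $P_0$ and $P_n$ sum to at least $1-o(1)$. *Q.E.D.*

**Proof of Proposition 4.1.** For (1), take $t_j=\chi_j$ and $\beta_j=0$. Apply Lemma A.4 to the rescaled components of $h_0'$, and let $N\to\infty$ in (A.8). This gives $\lambda'V_0\lambda=0$, and hence $V_0\lambda=0$.

For (2), suppose $\lambda'V_0\lambda=0$. Let $\mathcal D_j$ and $\mathcal D_{j'}$ intersect, and take a real $v$ in both. Along a minimizing sequence of functions $w$, Lemma A.2(1) shows that

$$w^\sharp(v,x)-t_j\partial_xh_0^\sharp(v,x)+\beta_j\to0$$

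for each $x$, and likewise for $j'$. Subtracting gives $(t_j-t_{j'})\partial_xh_0^\sharp(v,x)=\beta_j-\beta_{j'}$ for all $x$. Since $h_0^\sharp(v,\cdot)$ is bounded and nonconstant, $(t_j,\beta_j)=(t_{j'},\beta_{j'})$. Connectedness and $(t_1,\beta_1)=0$ now give $\lambda=0$. *Q.E.D.*

**Proof of Proposition 5.1.** The closed discs meet exactly when $k\le(1+\varrho)/(1-\varrho)$. Suppose they are disjoint. Put $p_j=c_j\sqrt{1-\varrho^2}$ and

$$\Psi(v)=\sum_{j=1}^2\log\Big|\frac{v+p_j}{v-p_j}\Big| .$$

By (A.4), $|(v-p_j)/(v+p_j)|=r$ on $\partial\mathcal D_j$. The two such ratios are related by an automorphism of the unit disc whose zero has modulus $q$. So on $\partial\mathcal D_j$ the other ratio lies between $(q-r)/(1-qr)$ and $(q+r)/(1+qr)$. Thus, on both circles, $\Psi$ lies between the two denominators in the statement.

By the maximum principle, $\Psi/G$ lies between the same numbers everywhere outside the discs. On the real gap between the discs, $\Psi$ is smallest at $\sqrt{p_1p_2}$, where it equals $2\log\{(\sqrt k+1)/(\sqrt k-1)\}$. The bounds follow. *Q.E.D.*
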